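# Quadratically Stronger Hardness for Learning Intersections of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a time–sample tradeoff for weakly and improperly learning intersections of $k$ halfspaces over $\{0,1\}^N$. A learner with running time $T$ and $m$ examples yields quantum $\mathrm{poly}(T)$-time algorithms for polynomial-factor GapSVP and SIVP in dimension roughly $(k\log N)^2/\log m$. Tiegel's reduction (COLT 2024) reaches dimension roughly $k\log N$.

This has two main consequences. If the lattice problems need time $2^{\Omega(n^\beta)}$ for some $\beta<1$, then $(\log N)^{(1-\beta)/(2\beta)+o(1)}$ halfspaces cannot be learned in polynomial time. This is essentially the square root of the previous threshold. If the lattice problems need exponential time, then learners with polynomially many examples, or with polynomial-size hypotheses, need time $N^{\tilde\Omega(k^2)}$. The previous exponent was less than $k$.

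The proof lifts a noisy linear form modulo one to a real number that is tightly concentrated, and spends halfspaces only on the values that occur in the sample.

## 1 Introduction

An intersection of $k$ halfspaces labels a point $x$ with $+1$ if $\langle w_i,x\rangle>0$ for all $i\in[k]$, and with $-1$ otherwise. We study the cost of learning such a function from random examples under an arbitrary distribution. The learner may be improper, meaning that it can return any hypothesis. For $k=1$, linear programming suffices. Already for $k=2$, no polynomial-time algorithm is known.

Our bounds track both the running time and the amount of information that the learner uses or retains.

**Definition 1.1.** Let $N\le m\le T$. An *$(m,T)$-learner* for $k$ halfspaces in dimension $N$ receives independent examples from any distribution on $\{0,1\}^N$, labelled by any intersection of $k$ halfspaces, and satisfies the following.

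1. It runs in time $T$, and its hypothesis can be evaluated in time $T$.
2. With probability at least $2/3$, the hypothesis has error at most $\frac12-\frac1m$.
3. Either it always draws at most $m$ examples, or its hypothesis always has at most $m$ bits.

Every time-$T$ learner with advantage $1/T$ is a $(T,T)$-learner, so the case $m=T$ covers unrestricted learners.

**Earlier lower bounds.** Klivans and Sherstov [KS09] derived hardness for $N^\varepsilon$ halfspaces from lattice problems. Daniely and Shalev-Shwartz [DS16] reached $\omega(\log N)$ halfspaces under an assumption on refuting random formulas. Daniely and Vardi [DV21] reached $\omega(1)$ assuming local pseudorandom generators with polynomial stretch. To our knowledge, neither of the last two assumptions is known to follow from worst-case lattice hardness.

Our starting point is the work of Tiegel [Tie24]. It excludes time $N^{o(k/(\log k+\log\log N))}$ under exponential lattice hardness, and gives weaker bounds under subexponential hardness.

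**Assumption and main result.** For a lattice $\Lambda\subset\mathbb R^n$, let $\lambda_i(\Lambda)$ be the least radius of a centered ball containing $i$ linearly independent lattice vectors. With approximation factor $\alpha$, GapSVP asks to distinguish $\lambda_1\le1$ from $\lambda_1>\alpha$. SIVP asks for $n$ independent lattice vectors of length at most $\alpha\lambda_n$. Fix $\beta\in(0,1]$.

**Assumption 1.2.** At least one of GapSVP and SIVP, with factor $n^7$, has no quantum algorithm running in time $2^{o(n^\beta)}$.

The case $\beta=1$ is implied by the main assumption of [Tie24]. Smaller $\beta$ gives a weaker assumption. Define

$$
\Phi=\frac{k\log N}{\log\log k}\left(1+\frac{k\log N}{\log m\,\log k}\right).
$$

**Theorem 1.3** (see Theorem 4.1 for the reduction). *Fix $\varepsilon\in(0,\frac12)$, and let $16\le k\le\sqrt N$. Under Assumption 1.2, there is no $(m,T)$-learner for $k$ halfspaces in dimension $N$ with*

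$$
\log T=o\Big(\min\{\Phi,\,N^{1/2-\varepsilon}\}^{\beta}\Big).
$$

The table compares the excluded running times for $k\le N^{1/4-\varepsilon}$. Its second row holds up to $k=N^{1/2-\varepsilon}$. The last two rows follow by setting $m=T$.

| Setting | Excluded by [Tie24] | Excluded here |
|---|---|---|
| $\beta=1$, $m=\mathrm{poly}(N)$ | $T=N^{o(k/(\log k+\log\log N))}$ | $T=N^{o(k^2/(\log k\log\log k))}$ |
| $\beta=1$, all learners | $T=N^{o(k/(\log k+\log\log N))}$ | $T=N^{o(k/\log\log k)}$ |
| $\beta<1$, all learners | $\log T=o\Big(\big(\frac{k\log N}{\log k+\log\log N}\big)^{\beta}\Big)$ | $\log T=o\Big(\big(\frac{k^2\log^2N}{\log k\log\log k}\big)^{\frac{\beta}{1+\beta}}\Big)$ |

For every $\beta<1$, the exponent of $k\log N$ therefore rises from $\beta$ to $2\beta/(1+\beta)$, with no restriction on the learner. In particular, polynomial-time weak learning is impossible once

$$
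k=\omega\Big((\log N)^{\frac{1-\beta}{2\beta}}\sqrt{\log\log N\cdot\log\log\log N}\Big).
$$

The full theorem of [Tie24] requires $k=\omega\big((\log N)^{(1-\beta)/\beta}\log\log N\big)$. Thus hardness for $o(\log N)$ halfspaces now holds for all $\beta>1/3$, where it previously needed $\beta>1/2$.

At the other end of the range, take $\beta=1$ and $k=N^{1/4}$. Learners with polynomially many examples then need time $\exp(N^{1/2-\varepsilon})$ for every fixed $\varepsilon>0$. The previous bound was $\exp(\Omega(N^{1/4}))$.

Section 5 gives a classical version of the reduction from ordinary Learning with Errors (LWE).

**Open problems.** We do not obtain superpolynomial hardness for constant $k$, nor for all $k=\omega(1)$ when $\beta<1$. Our hard instances can be learned in time $N^{O(k)}$ from $N^{O(k)}$ examples, because the product of the $k$ linear forms has the sign of the label. Extending the first row of the table to all learners would therefore require different instances.

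### 1.1 Further Related Work

Vardi [Var26] proves that $(\log N)^{1/\beta-1}(\log\log N)^2$-juntas are hard to learn under $2^{O(n^\beta)}$-hardness of LWE, for $\beta>1/2$. This implies hardness for intersections of sparse halfspaces, whose number is exponential in the junta size. That proof tabulates the contributions of blocks of coordinates to an inner product. We use the same device, and a related one appears in [BBTV25].

We also use the idea of interpolating a periodic function only on the likely values of a sum. It goes back to Aspnes, Beigel, Furst and Rudich [ABFR94], and underlies the low probabilistic rank of inner product [AW17]. It has been used to prove hardness for a single halfspace with noisy labels [Dan16, DKMR22, Tie23]. Here we use it with noiseless labels, by matching the probability of an unlikely value to the learner's sample size.

The second row of the table implies hardness for $\omega(1)$ halfspaces when $\beta=1$. That qualitative statement can also be extracted from the construction of [Tie24] by counting monomials more sharply. Our main contribution is the quadratic term in $\Phi$.

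On the algorithmic side, Alman, Patel and Servedio [APS26] learn a constant number of halfspaces in time $2^{\tilde O(\sqrt N)}$. Lu [Lu26] learns two halfspaces from $2^{O(a)}$ examples in time $2^{O(a+N/a)}$, for $a$ between about $\log N$ and $\sqrt N$. Our lower bound has the same inverse dependence on $\log m$, although for larger $k$.

## 2 Technical Overview

**From periodic labels to halfspaces.** We start from pairs $(x,z)$, where $x\sim\mathcal N(0,I_n)$ and $z\approx\langle s,x\rangle\pmod1$ for a secret $s$ of norm at most $\sqrt n$. Choose a random label and add $1/2$ to $z$ if it is negative. Any real number $u\equiv\langle s,x\rangle-z\pmod 1$ is then near an integer on positive examples, and near a half-integer on negative ones.

As in [KS09, Tie24], a polynomial of degree $2d$ in $u$ can cut out $d$ half-integers. So $k$ such polynomials handle a window of length $kd$. They become halfspaces after we list all monomials. In our parameter range there are $k^{O(d)}$ monomials, which permits $d\approx\log N/\log k$.

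**Only a short window matters.** The reduction of [Tie24] covers $\Theta(n)$ periods, so that the uncovered probability is $2^{-\Omega(n)}$. We instead run the learner on the uniform distribution over a list of $\mathrm{poly}(m)$ examples. With high probability, every example in the list has $|u|=O(\sqrt{n\log m})$. The list is then exactly realizable as soon as $kd\gtrsim\sqrt{n\log m}$. Solving for $n$ gives the quadratic gain.

**Shortening the window further.** We round $x$ to a coarse grid and split its coordinates into blocks of length $g\approx\log k/\log\log k$. Each block takes only $\mathrm{poly}(k)$ values. Its contribution can therefore be reduced modulo one by a table, which is linear in the indicators of those values. The resulting lift $u$ is a sum of $B\approx n/g$ independent bounded terms and a small rounding correction. Its window has length $O(\min\{B,\sqrt{B\log m}\})$. The two expressions in this minimum give the two terms of $\Phi$.

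**Reaching worst-case lattices.** If $z$ is uniform, the labels are random and the learner cannot fit the list. This gives a distinguisher, which we insert into Regev's iterative reduction [Reg09], following [BRST21]. Since our distinguisher may use exponentially many samples, we prove this step in Appendix A.

## 3 Preliminaries

**Notation.** Logarithms are base two. Throughout,

$$
\ell=\log N,\qquad L=\log m\ge\ell,\qquad \kappa=\lceil\log k\rceil\ge4,\qquad K=\frac{k\ell}{1920\,\kappa}.
$$

We fix $\varepsilon$ and take $N$ sufficiently large. In asymptotic statements, $k$ and $m$ are efficiently computable functions of $N$, and $k$ and $\log m$ change by at most a constant factor from $N$ to $N+1$.

Hypotheses are evaluated by a fixed deterministic algorithm. We enforce the learner's resource bounds on all inputs, using a default output when a bound is exceeded. Lattice bases have $\mathrm{poly}(n)$ bits, and real arithmetic is carried out to $\mathrm{poly}(n)$ bits.

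**Concentration.** We use Hoeffding's inequality. If $X$ is a sum of independent variables with ranges of lengths $a_i$, then

$$\Pr[|X-\mathbb EX|\ge t]\le2\exp\Big(-2t^2\big/\sum_i a_i^2\Big).$$

**Gaussians.** Let $\rho_r(v)=\exp(-\pi\|v\|^2/r^2)$. We write $\nu_r$ for the continuous distribution, and $D_{\Lambda,r}$ for the distribution on $\Lambda$, proportional to $\rho_r$. We call $r$ the width. The dual lattice is $\Lambda^*$. The smoothing parameter $\eta(\Lambda)$ is the least $r$ with $\rho_{1/r}(\Lambda^*\setminus\{0\})\le2^{-n}$.

## 4 Hardness from Worst-Case Lattice Problems

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds. Suppose there is an $(m,T)$-learner for $k$ halfspaces in dimension $N$, where $16\le k\le\sqrt N$, and let*

$$
\log m\le n\le\min\{c\,\Phi,\,N^{1/2-\varepsilon}\}.
$$

*Then there is a classical test with running time $m^{O(1)}T$ that reads $m^5$ pairs $(x_i,z_i)\in\mathbb R^n\times\mathbb R/\mathbb Z$. When the $x_i$ are independent samples from $\mathcal N(0,I_n)$, it has these properties.*

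*(a) Fix any $s$ with $\|s\|\le\sqrt n$. If, with probability at least $0.99$, all $z_i$ are within $1/8$ of $\langle s,x_i\rangle$ modulo one, then the test accepts with probability at least $3/5$.*

*(b) If the $z_i$ are uniform and independent of each other and of the $x_i$, then the test accepts with probability at most $2^{-m}$.*

After rescaling $x$, the test solves Continuous LWE [BRST21] with frequency $2\sqrt n$ and noise width $1/n$. The following lemma, proved in Appendix A, connects it to lattices.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that a test as in Theorem 4.1, with $\log m\le c_0n$, gives quantum $\mathrm{poly}(n,T)$-time algorithms for GapSVP and SIVP in dimension $n$ with factor $n^7$.*

*Proof of Theorem 1.3.* Suppose such a learner exists. Given $n$, take the least $N$ with $\min\{c\Phi,N^{1/2-\varepsilon}\}\ge n$. By our conventions this minimum is $O(n)$, so $\log m\le\log T=o(n^\beta)$. Theorem 4.1 and Lemma 4.2 then solve both lattice problems in time $2^{o(n^\beta)}$. ∎

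The proof of Theorem 4.1 uses two lemmas. The first represents a periodic function on a window.

**Lemma 4.3.** *Let $V\le3\min\{k^4\ell,\,N^{(1-\varepsilon)/2}\}$. There is a $\mathrm{poly}(N)$-time map $\varphi$ from integer vectors in $[-N,N]^V$ to $\{0,1\}^N$ with the following property. For every affine $u:\mathbb R^V\to\mathbb R$, some intersection of $k$ halfspaces labels $\varphi(\xi)$*

- *with $+1$ whenever $\operatorname{dist}(u(\xi),\mathbb Z)<\frac14$;*
- *with $-1$ whenever $\operatorname{dist}(u(\xi),\mathbb Z+\frac12)<\frac14$ and $|u(\xi)|\le6K$.*

*Proof.* Put $d=\max\{1,\lfloor\ell/(40\kappa)\rfloor\}$. Then $d\ge\ell/(80\kappa)$, so $6K\le kd/4$.

Let $\varphi(\xi)$ list all monomials in $\xi$ of degree at most $2d$, including the constant. Write each in two's complement with $O(d\ell)=O(\ell^2)$ bits. If $d=1$, there are $O(V^2)=O(N^{1-\varepsilon})$ monomials. If $d>1$, then $V\le240\kappa k^4d$, and their number is

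$$
\binom{V+2d}{2d}\le(121e\,\kappa k^4)^{2d}\le k^{14d}\le N^{14/40}.
$$

Here we used $121e\kappa\le k^3$ for $k\ge16$. In both cases the encoding has at most $N$ bits, and we pad it with zeros. An integer is a linear function of its two's complement bits. Hence every polynomial of degree at most $2d$ in $\xi$ is a linear form in $\varphi(\xi)$.

Choose $kd$ consecutive integers that include every $h$ with $|h+\frac12|\le\frac{kd}4+\frac14$. Split them into sets $I_1,\dots,I_k$ of size $d$, and put

$$
p_i(t)=\prod_{h\in I_i}\Big(\big(t-h-\tfrac12\big)^2-\tfrac1{16}\Big).
$$

In the first case of the lemma, all factors of all $p_i(u(\xi))$ are positive. In the second case, exactly one factor is negative and all others are positive. The conditions $p_i(u(\xi))>0$ are the required halfspaces. ∎

The second lemma is a version of the standard argument that learning distinguishes realizable samples from randomly labelled ones [DLS14].

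**Lemma 4.4.** *An $(m,T)$-learner gives an $m^{O(1)}T$-time procedure on lists of $M=4m^3$ labelled points with the following behavior. If an intersection of $k$ halfspaces fits the list, it accepts with probability at least $2/3$. If the labels are independent uniform signs, independent of the points, it accepts with probability at most $2^{-m}$.*

*Proof.* Run the learner on the uniform distribution over the list. Accept if its hypothesis has error at most $\frac12-\frac1m$ on the list. The first claim is the learning guarantee.

For the second, condition on the points, the learner's coins, and the sequence of list indices used to answer its requests. The output now lies in a fixed set of at most $2^{m+1}$ hypotheses, because it either depends on at most $m$ labels or has at most $m$ bits. By Hoeffding's inequality, each fixed hypothesis passes with probability at most $2\exp(-2M/m^2)=2e^{-8m}$. A union bound completes the proof. ∎

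*Proof of Theorem 4.1.* For $c\le1$ we have $n\le\Phi\le k^2\ell$, since $L\ge\ell$. Set

$$
g=\max\Big\{1,\Big\lfloor\frac{\varepsilon\kappa}{6\log\kappa}\Big\rfloor\Big\},\qquad B=\lceil n/g\rceil,\qquad \mu=\min\{B,\sqrt{BL}\}.
$$

We have $g\le\kappa\le\ell\le n$ and $g\ge\varepsilon\kappa/(12\log\kappa)$. Hence, for an absolute constant $C$,

$$
B\le\frac{2n}g\le\frac{24c\,\Phi\log\kappa}{\varepsilon\kappa}\le\frac{Cc}{\varepsilon}\Big(K+\frac{K^2}L\Big).
$$

Choose $c\le\varepsilon/(2C)$. Then $B\le K$ or $B\le K^2/L$. In either case,

$$
1\le\mu\le K.\tag{1}
$$

**The test.** Keep the first $M=4m^3$ pairs with $\|x\|_\infty\le\kappa$, and reject if there are fewer. Process each retained pair as follows.

1. Draw a uniform label $y\in\{\pm1\}$. Let $z'\in[0,1)$ equal $z+(1-y)/4$ modulo one.
2. Round each coordinate of $x$ to the nearest multiple of $1/\kappa$, obtaining $\bar x$. Put $\delta=x-\bar x$.
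3. Round the entries of $\delta$, and $z'$, to the nearest multiples of $1/(32n)$, obtaining $\hat\delta$ and $\hat z$.
4. Split $\bar x$ into blocks $\bar x^{(1)},\dots,\bar x^{(B)}$ of length at most $g$. Form the integer vector $\xi$ consisting of $32n\hat\delta$, $32n\hat z$, and the indicators $\mathbf 1[\bar x^{(j)}=a]$ for all blocks $j$ and possible values $a$.

Apply Lemma 4.4 to the list of pairs $(\varphi(\xi),y)$. The running time is $m^{O(1)}T$.

We check that $\varphi$ is defined on $\xi$. A coordinate of $\bar x$ takes $2\kappa^2+1\le\kappa^3$ values. So a block takes at most

$$
P=\kappa^{3g}\le\max\{\kappa^3,2^{\varepsilon\kappa/2}\}\le\min\{k^2,N^{\varepsilon/2}\}
$$

values. Thus $\xi$ has at most $3nP\le3\min\{k^4\ell,N^{(1-\varepsilon)/2}\}$ entries, each of magnitude at most $32n\le N$.

**The uniform case.** If $z$ is uniform and independent of $x$, then $y$ is independent of $(x,z')$. Lemma 4.4 gives part (b).

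**Enough pairs are retained.** A coordinate of $x$ exceeds $\kappa$ in magnitude with probability at most $e^{-\kappa^2/2}\le1/(2k^2)$. So each pair passes the filter with probability at least

$$
\Big(1-\frac1{2k^2}\Big)^n\ge2^{-n/k^2}\ge\frac1N\ge\frac1m.
$$

At least $m^4$ pairs pass in expectation. By Chebyshev's inequality, at least $M$ pass with probability $1-o(1)$. The coordinates of a retained $x$ are independent and symmetric.

**A lift that determines the label.** Fix $s$ as in part (a), and split it into the same blocks. Let $f_j(a)\in[-\frac12,\frac12]$ be congruent to $\langle s^{(j)},a\rangle$ modulo one. Resolve ties so that $f_j(-a)=-f_j(a)$. Define

$$
u=\sum_{j=1}^Bf_j(\bar x^{(j)})+\langle s,\hat\delta\rangle-\hat z.
$$

This is a linear function of $\xi$, with the same coefficients for every example.

Since $\|s\|_1\le n$, replacing $\hat\delta,\hat z$ by $\delta,z'$ changes $u$ by at most $1/32$. After this replacement, $u$ is congruent to $\langle s,x\rangle-z'$ modulo one. Suppose $z$ is within $1/8$ of $\langle s,x\rangle$ modulo one. Then $u$ is within $5/32<1/4$ of $\mathbb Z$ when $y=+1$, and within $5/32$ of $\mathbb Z+\frac12$ when $y=-1$.

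**The lift stays in the window.** The variables $f_j(\bar x^{(j)})$ are independent, have mean zero, and lie in $[-\frac12,\frac12]$. Their sum has magnitude at most $B/2$. By Hoeffding's inequality, it also has magnitude at most $2\sq{}{BL}$, except with probability $2e^{-8L}$. Outside this event, its magnitude is at most $2\mu$.

The entries of $\delta$ are independent, have mean zero, and have magnitude at most $1/(2\kappa)$. As $\|s\|^2\le n$, Hoeffding's inequality gives

$$
|\langle s,\delta\rangle|\le\frac{2\sqrt{nL}}\kappa\le2\mu,
$$

except with probability $2e^{-8L}$. The last inequality uses $L\le n$ and $n/\kappa\le B$.

Together with (1), these bounds give $|u|\le4\mu+2\le6K$, except with probability at most $4m^{-8}$. By a union bound, this holds for all $M$ examples with probability $1-o(1)$.

Lemma 4.3 now shows that an intersection of $k$ halfspaces fits the entire list with probability at least $0.99-o(1)$. The test accepts with probability at least $\frac23(0.99-o(1))\ge\frac35$. ∎

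## 5 Hardness from LWE

For ordinary LWE, the bits of the public vector can be tabulated directly.

**Theorem 5.1.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds. Suppose there is an $(m,T)$-learner for $k$ halfspaces in dimension $N$, where $16\le k\le\sqrt N$. Let $q\ge2$ be a power of two, with*

$$
\log m\le n\log q\le\min\{c\,\Phi\log\log k,\,N^{1/2-\varepsilon}\}.
$$

*Then a classical $m^{O(1)}T$-time algorithm distinguishes $4m^3$ samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$, from uniform samples with advantage at least $1/2$. This holds for every secret $s$, provided that all errors have magnitude at most $q/8$ with probability at least $0.99$.*

*Proof.* The $H=n\log q$ bits of $a$ are independent, and $H\le k^2\ell$ for small $c$. Split them into $B$ blocks of at most $b=\max\{1,\lfloor\varepsilon\kappa/2\rfloor\}$ bits. As before, $B\le2H/b=O(c/\varepsilon)(K+K^2/L)$. So (1) holds for $\mu=\min\{B,\sqrt{BL}\}$ when $c$ is small.

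Let $z$ be the second component of a sample divided by $q$. Form $y$ and $z'$ as in Section 4, and round $z'$ to the nearest multiple $\hat z$ of $1/32$. Let $\xi$ contain $32\hat z$ and the indicators of all block values. Since $2^b\le\min\{k^2,N^{\varepsilon/2}\}$, Lemma 4.3 applies.

Let $f_j\in[0,1)$ be the contribution of block $j$ to $\langle a,s\rangle/q$ modulo one. Put

$$
u=\sum_jf_j-\Big\lfloor\mathbb E\sum_jf_j\Big\rfloor-\hat z.
$$

This is affine in $\xi$, and it determines the label as before whenever $|e|\le q/8$. The bound $|\sum_j(f_j-\mathbb Ef_j)|\le B$ and Hoeffding's inequality give $|u|\le2\mu+2\le6K$ on all samples, with probability $1-o(1)$. So the procedure of Lemma 4.4 accepts with probability at least $3/5$.

On uniform samples, $y$ is independent of $(a,z')$ because $q$ is even. The procedure then accepts with probability at most $2^{-m}$. ∎

For example, fix $\beta<1$ and suppose that LWE with a power-of-two modulus $q=\mathrm{poly}(n)$ and Gaussian errors of width $q/n$ has no classical $2^{o(n^\beta)}$-time distinguisher. Then $\omega\big((\log N)^{(1-\beta)/(2\beta)}\log\log N\big)$ halfspaces cannot be weakly learned in polynomial time.

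## A Deferred Proof: From the Test to Lattice Algorithms

We follow the strategy of [Reg09, BRST21]. Recovering a decoding error from acceptance probabilities is an idea of [PRS17]. Because our test accepts for every short secret, a simple averaging argument suffices here.

**Fact A.1** ([Reg09, Section 2 and Lemmas 3.2, 3.14, 3.17, 3.20]). *For an $n$-dimensional lattice $\Lambda$ and large $n$:*

1. *$\eta(\Lambda)=\Theta(\sqrt n/\lambda_1(\Lambda^*))$ and $\lambda_n(\Lambda)/n\le\eta(\Lambda)\le O(\sqrt n)\lambda_n(\Lambda)$.*
2. *For $r>2^{2n}\lambda_n(\Lambda)$, one can sample $D_{\Lambda,r}$ in polynomial time, up to statistical distance $2^{-\Omega(n)}$.*
3. *Let $\Delta<\lambda_1(\Lambda^*)/2$. Given an oracle that finds the closest point of $\Lambda^*$ to any target within distance $\Delta$, a polynomial-time quantum algorithm samples $D_{\Lambda,\sqrt n/(\sqrt2\Delta)}$, up to statistical distance $2^{-\Omega(n)}$.*
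4. *GapSVP and SIVP with factor $O(n^6)$ reduce in polynomial time to sampling $D_{\Lambda,r}$ for arbitrary $n$-dimensional $\Lambda$ and $r\ge n^5\eta(\Lambda)$.*

*Proof of Lemma 4.2.* Suppose we have samples from $D_{\Lambda,r}$ with $r\ge n^5\eta(\Lambda)$. Set

$$
\Delta=\sqrt n/r,\qquad A=n^3\Delta,\qquad \sigma=r/n^2,\qquad R=\sqrt{r^2+\sigma^2}.
$$

Fact A.1(1) gives $\Delta<\lambda_1(\Lambda^*)/2$. We first build a decoder for distance $\Delta$. Throughout, $c_0$ is small enough that errors of $2^{-\Omega(n)}$ per sample remain $2^{-\Omega(n)}$ over $m^5\,\mathrm{poly}(n)$ samples.

**Generating inputs for the test.** Let $t=w+e$, where $w\in\Lambda^*$ and $\|e\|\le2A$. Independently draw $v\sim D_{\Lambda,r}$, $v'\sim\nu_\sigma$, and a scalar $\zeta\sim\nu_{1/n}$. Output

$$
x=\frac{\sqrt{2\pi}}R(v+v'),\qquad z=\langle v,t\rangle+\zeta\equiv\langle v,e\rangle+\zeta\pmod1.
$$

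In the *continuous model*, we instead draw $v\sim\nu_r$ and use the last expression for $z$.

The two models are within statistical distance $O(2^{-n})$. To see this, note that the density of $(v+v',\langle v,e\rangle+\zeta)$ at $(p,b)$ is proportional to the lattice sum, or respectively the integral, of

$$
v\longmapsto\rho_r(v)\,\rho_\sigma(p-v)\,\rho_{1/n}(b-\langle v,e\rangle).
$$

This is a multiple of a shifted Gaussian whose quadratic form has matrix

$$
(r^{-2}+\sigma^{-2})I+n^2ee^{\mathsf T}\preceq n^{10}r^{-2}I\preceq\eta(\Lambda)^{-2}I.
$$

By Poisson summation, its lattice sum is $(1\pm2^{-n})/\det\Lambda$ times its integral. The same holds for the normalizing function $\rho_r$, which proves the claim.

**Behavior in the continuous model.** Here $x\sim\mathcal N(0,I_n)$. With $s=Re/\sqrt{2\pi}$, we have

$$z-\langle s,x\rangle\equiv\zeta-\langle v',e\rangle\pmod 1.$$

If $\|e\|\le2\Delta$, then $\|s\|\le\sqrt n$, and the right side is Gaussian of width at most $2/n$. It exceeds $1/8$ in magnitude with probability $e^{-\Omega(n^2)}$. So the test accepts with probability at least $3/5$.

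Now suppose $\|e\|\ge A/2$. Conditional on $x$, the vector $v$ is a shifted Gaussian of width $r\sigma/R\ge\sigma/2$. Thus $\langle v,e\rangle$ has conditional width at least $n^{3/2}/4$. Modulo one, it is within $2^{-n}$ of uniform. Since $m\ge n$, the test accepts with probability $2^{-\Omega(n)}$.

**Estimating the error.** Assume $\|e\|\le\Delta$, and fix a coordinate $j$. Draw $a$ uniformly from $[-A,A]$, subtract it from coordinate $j$ of $t$, and generate $m^5$ pairs. With probability $1/2$, negate coordinate $j$ of all the vectors $x$. Run the test, and let $X$ indicate acceptance.

In the continuous model, this negation has the same effect as negating coordinate $j$ of the error. Therefore $\mathbb E[X\mid a]=F(a-e_j)$ for an even function $F$. By the previous step, $F\ge3/5$ on $[-\Delta,\Delta]$, and $F(b)=2^{-\Omega(n)}$ for $|b|\ge A/2$. The odd function $bF(b)$ integrates to zero on $[-A/2,A/2]$. In both models we conclude that

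$$
\mathbb EX\ge\frac1{2n^3},\qquad \big|\mathbb E[(a-e_j)X]\big|\le A\,2^{-\Omega(n)}.
$$

Run $n^{20}$ trials, and let $\hat e_j$ be the mean of $a$ over the accepting ones. Except with probability $e^{-\Omega(n^2)}$, the empirical means of $X$ and $(a-e_j)X$ are within $n^{-9}$ and $An^{-9}$ of their expectations. In that event,

$$
|\hat e_j-e_j|=O(An^{-6})=O(\Delta/n^3).
$$

Doing this for every $j$ gives $\|\hat e-e\|\le\Delta/2$.

**Decoding exactly.** The target $2(t-\hat e)$ is within $\Delta$ of $2w$, so we can repeat the procedure. After $n$ rounds we have a point within $\Delta$ of $2^nw$. Dividing by $2^n$ gives a point within $2^{-n}\Delta$ of $w$. Babai's $2^{n/2}$-approximation algorithm for the closest vector [Bab86] then returns $w$.

Answers can be checked by their distance to $t$, so $\mathrm{poly}(n)$ repetitions reduce the failure probability to any prescribed $2^{-\mathrm{poly}(n)}$. By a union bound, one random choice of $m^5\,\mathrm{poly}(n)$ lattice samples and of all coins works for every target of the required bit length, except with probability $2^{-n}$. Fixing this choice gives a deterministic decoder that can be evaluated in superposition.

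**Iterating.** By Fact A.1(3), this decoder produces $m^5\,\mathrm{poly}(n)$ new samples of width $r/\sqrt2$. To sample at a given width $r_0\ge n^5\eta(\Lambda)$, start at width $2^{3n}r_0$ using Fact A.1(1) and (2), and repeat this step $6n$ times. The total statistical error is $2^{-\Omega(n)}$, and the running time is $\mathrm{poly}(n,T)$. Fact A.1(4) completes the proof. ∎
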